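\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Convergence for Weakly Smooth\\ Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods converge even when the score function of the policy is unbounded and only H\"older continuous. Zhang, Erdogdu and Garg proved this using perturbation theory for uniformly ergodic Markov chains. We give a short, elementary proof of their theorem. The first-order remainder of a trajectory likelihood ratio has mean zero and is nearly nonnegative, so it is small in $L_1$. This gives the required smoothness of the objective directly, and one ascent argument then covers both the standard and the natural policy gradient. The constants are no larger than the original ones, and the proof needs no ergodicity, no condition on the KL divergence and no distribution mismatch coefficient. We also recover the accompanying optimality theorem.
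\end{abstract}

\section{Introduction}

In reinforcement learning, a change of policy alters both the actions an agent takes and the states it later visits. Any convergence proof for policy gradient has to control these two effects. When the log-policy has two derivatives, one can do so by bounding the Hessian of the expected return \cite{PPR22,YGL22}. That route is closed for weakly smooth policies such as generalized Gaussians, whose score function is only H\"older continuous.

Zhang, Erdogdu and Garg \cite[Theorem 1]{ZEG22} proved convergence of policy gradient (PG) and natural policy gradient (NPG) for weakly smooth policies. They write the gradient as an integral of three factors, namely the visitation distribution, the $Q$-function and the score, and estimate the change in each. This takes a perturbation theorem for ergodic chains, Pinsker's inequality and a change of measure. Two questions arise: (i) can the \textit{three estimates be replaced by one}, and (ii) \textit{which hypotheses does the theorem need}?

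\textbf{Summary of Contributions.} We prove the theorem from a single estimate. Let $Z$ be the likelihood ratio of a finite trajectory under two policies, and let $X$ be the linearization of $\log Z$ in the parameter. H\"older continuity of the score gives $|\log Z-X|\le c$ for a small deterministic $c$. The remainder $W=Z-1-X$ has mean zero, and $W\ge -c$ because $Z-1\ge\log Z$. Hence
\[
 \E|W|=2\,\E\max(-W,0)\le 2c .
\]
Since rewards are bounded, this controls the Taylor remainder of the objective. We never compare two visitation distributions, two $Q$-functions or two gradients. Even the policy gradient formula comes out of the argument and need not be assumed.

The resulting Theorem \ref{th:con} implies \cite[Theorem 1]{ZEG22} term by term, for both algorithms and all step and batch sizes, with the gradient normalized and indexed as in that paper's proof (see \S\ref{sec:main}). It dispenses with their ergodicity and KL assumptions, and one of their two error sums disappears. Theorem \ref{th:opt} recovers their optimality theorem by a known gradient domination argument.

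We fix notation in \S2 and describe the assumptions and algorithms in \S3. An example follows in \S4, the results in \S5, and earlier work in \S6. The complete proof of Theorem \ref{th:con} consists of Appendices \ref{app:smooth} and \ref{app:ascent}.

\section{Background}
\subsection{Markov Decision Processes}

Consider a Markov decision process (MDP) with measurable state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, reward kernel $R$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. Rewards lie in $[-\alpha,\alpha]$, where $\alpha>0$. We write $\norm{\cdot}$ for the Euclidean norm and its operator norm.

\textbf{Trajectories:} A policy $\pi_\theta$ generates a trajectory through $s_0\sim\rho$, $a_n\sim\pi_\theta(\cdot|s_n)$, $r_n\sim R(\cdot|s_n,a_n)$ and $s_{n+1}\sim P(\cdot|s_n,a_n)$. Expectation over this trajectory is denoted $\E_\theta$.

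\textbf{Value Functions:} The objective is $J(\theta)=\E_\theta\sum_{n\ge0}\gamma^nr_n$. The same expectation is called $V_\theta(s)$ for a trajectory started at $s$, and $Q_\theta(s,a)$ for one started at $(s,a)$. The advantage is $A_\theta=Q_\theta-V_\theta$.

\textbf{Discounted Visitation:} The probability measure $d_\theta$ on $\mathcal S\times\mathcal A$ is given by
\[
 \E_{d_\theta}f=(1-\gamma)\sum_{k\ge0}\gamma^k\,\E_\theta f(s_k,a_k).
\]

\section{Algorithms}
\subsection{Policy Class}

Parameters range over a convex set $\Theta\subseteq\R^N$, and $J_*=\sup_\Theta J$. Each $\pi_\theta(a|s)$ is a positive density with respect to a fixed measure on $\mathcal A$, measurable in $(s,a)$ and differentiable in $\theta$. This covers the exponential policies of \cite{ZEG22}. The score function is $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$.

\begin{assumption}\label{as:smooth}
(H\"older Score) There are $\beta\in(0,1]$ and $C_\nu>0$ such that, for all $s,a$ and all $\theta,\theta'\in\Theta$,
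\[
 \norm{\psi_\theta(s,a)-\psi_{\theta'}(s,a)}\le C_\nu\norm{\theta-\theta'}^{\beta}.
\]
\end{assumption}

\begin{assumption}\label{as:moment}
(Second Moment) There is $\psi_\infty<\infty$ such that $\E_{d_\theta}\norm{\psi_\theta}^2\le\psi_\infty$ for all $\theta\in\Theta$.
\end{assumption}

\textbf{Remarks:} Both assumptions are made in \cite{ZEG22}, where $\beta$ and $C_\nu$ are called $\beta_2$ and $C_{\nu,2}$. That paper also assumes uniform geometric ergodicity, and a bound of order $\norm{\theta-\theta'}^{\beta_1}$, with $\beta_1\in[1,2]$, on the KL divergence between policies. We use neither.

\subsection{Policy Gradient}

Both algorithms estimate the vector
\begin{equation}\label{eq:g}
 g(\theta)=\E_{d_\theta}[Q_\theta\psi_\theta].
\end{equation}
This is the vector denoted $\nabla J(\theta)$ in \cite[\S3.1]{ZEG22}. As Proposition \ref{prop:smooth} shows, it is the gradient of the normalized return $(1-\gamma)J$.

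To draw one sample at $\theta$, choose integers $j,\ell\ge0$, independently of each other and of a trajectory following $\pi_\theta$, with $\Pr(j=k)=(1-\gamma)\gamma^k$ and $\Pr(\ell\ge k)=\gamma^{k/2}$. Thus $(s_j,a_j)\sim d_\theta$. The sample is
\begin{equation}\label{eq:Y}
 Y=\psi_\theta(s_j,a_j)\sum_{n=j}^{j+\ell}\gamma^{(n-j)/2}r_n .
\end{equation}
At step $t$, let $\hat g_t$ be the average of $B$ fresh independent samples at $\theta_{t-1}$, and set
\[
 \theta_t=\theta_{t-1}+h_tM_t\hat g_t,\qquad
 M_t=\begin{cases}I&\text{for PG},\\ (K_t+\xi I)^{-1}&\text{for NPG}.\end{cases}
\]
Here $\xi\in(0,1]$, and $K_t$ is the average of $\psi_{\theta_{t-1}}\psi_{\theta_{t-1}}^\top$ over a second, independent batch of $B$ draws from $d_{\theta_{t-1}}$. These are Algorithms 1 and 2 of \cite{ZEG22}. They have no projection step, so, as there, the iterates are understood to stay in $\Theta$. This is automatic when $\Theta=\R^N$.

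\subsection{Learning Rates}

Theorem \ref{th:con} allows any deterministic sequence $h_t>0$. Explicit rates are given for the three schedules of \cite{ZEG22}: constant, dependent on the number of steps $T$, and polynomially decaying.

\section{Applications}

The constants in \cite{ZEG22} involve the mismatch coefficient
\[
 D_\infty=1+\sup_{\theta,\theta'\in\Theta}\norm{d_{\theta'}/d_\theta}_\infty .
\]
Removing it from the convergence theorem matters already for the basic weakly smooth policy.

\begin{example}\label{ex:gg}
(Generalized Gaussian Policy) Let $\mathcal A=\R$, $\Theta=\R^N$, $\kappa\in(1,2]$ and $\norm{\phi(s)}\le1$, and take
\[
 \pi_\theta(a|s)\propto\exp(-|z|^\kappa),\qquad z=a-\inner{\phi(s)}{\theta}.
\]
\end{example}

The score is $\kappa\operatorname{sgn}(z)|z|^{\kappa-1}\phi(s)$, so Assumption \ref{as:smooth} holds with $\beta=\kappa-1$ and $C_\nu=2\kappa$. The law of $z$ has all moments and does not depend on $s$ or $\theta$, which gives Assumption \ref{as:moment}. Theorem \ref{th:con} therefore applies with finite constants, whatever the dynamics. On the other hand, $D_\infty=\infty$ even for a single state with $\phi=1$, because $|a-\theta|^\kappa-|a-\theta'|^\kappa$ is unbounded above in $a$ when $\theta\ne\theta'$.

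\section{Main Results}\label{sec:main}

Write $g_t=g(\theta_{t-1})$, and put
\[
 L=\frac{2\alpha C_\nu}{1+\beta},\qquad
 \sigma_B=\frac{2\alpha\sqrt{\psi_\infty}}{(1-\gamma)\sqrt B},\qquad
 (C_1,C_2)=\begin{cases}(1,\ L)&\text{for PG},\\[2pt]
 \bigl(\psi_\infty+\xi,\ (\psi_\infty+\xi)L\,\xi^{-1-\beta}\bigr)&\text{for NPG}.\end{cases}
\]

\begin{theorem}\label{th:con}
Let Assumptions \ref{as:smooth} and \ref{as:moment} hold. For all $T,B\ge1$, both \textbf{Policy Gradient} and \textbf{Natural Policy Gradient} satisfy
\begin{equation}\label{eq:main}
 \sum_{t=1}^Th_t\,\E\norm{g_t}^2\le C_1(1-\gamma)\bigl(J_*-J(\theta_0)\bigr)
 +\frac{C_2}{1-\gamma}\sum_{t=1}^Th_t^{1+\beta}\Bigl(\E\norm{g_t}^{1+\beta}+\sigma_B^{1+\beta}\Bigr).
\end{equation}
\end{theorem}

\textbf{Remarks:} In our notation, \cite[Theorem 1]{ZEG22} bounds the same sum by
\begin{equation}\label{eq:old}
 C_1\bigl(J_*-J(\theta_0)\bigr)+\frac{C_2'}{1-\gamma}\bigl(S_{\beta_1/4}+S_\beta\bigr),\qquad
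 S_b=\sum_{t=1}^Th_t^{1+b}\Bigl(\E\norm{g_t}^{1+b}+(\tfrac32\sigma_B)^{1+b}\Bigr).
\end{equation}
For PG, their constant is $C_2'=2(L_1+\alpha C_\nu)$, where $L_1\ge0$ grows with the mixing time and with $D_\infty$. For NPG, it is multiplied by $(\psi_\infty+\xi)\xi^{-1-\max(\beta_1/4,\beta)}$. In both cases $C_2\le C_2'$, so \eqref{eq:main} implies their bound with its constants and its dependence on $\gamma$. It also implies their variant for bounded scores, in which $\beta_1/2$ replaces $\beta_1/4$.

This comparison follows their proof on two points of notation. First, the proof pairs $h_t$ with the gradient at $\theta_{t-1}$, although the displayed theorem prints $\theta_t$. Second, their $\nabla J$ is the vector \eqref{eq:g}. To bound the gradient of the unnormalized return, substitute $g=(1-\gamma)\nabla J$ in \eqref{eq:main}. The first term then acquires a factor $(1-\gamma)^{-1}$ relative to \eqref{eq:old}. Appendix \ref{app:norm} shows that this factor is unavoidable, so their theorem has to be read with \eqref{eq:g}.

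\medskip
From now on let $\Lambda=2C_2/(1-\gamma)$.

\begin{corollary}\label{cor:rates}
(Rates) Let Assumptions \ref{as:smooth} and \ref{as:moment} hold, and fix $b\in(0,\beta]$ with $b<1$. If $0<\lambda\le1$, $\Lambda\lambda^b\le1$ and $\sigma_B\le1$, then $\frac1T\sum_{t=1}^T\E\norm{g_t}^2$ obeys the bounds of Table \ref{tab:rates}.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Upper bounds for both algorithms, up to factors depending only on $\alpha C_1$, $b$ and $q$.}
\label{tab:rates}
\medskip
\begin{tabular}{ll}
\toprule
$h_t$ & Order\\
\midrule
$\lambda$ & $(\lambda T)^{-1}+(\Lambda\lambda^b)^{\frac2{1-b}}+\sigma_B^{1+b}$\\[5pt]
$\lambda T^{\frac{b-1}{b+1}}$ & $\lambda^{-1}T^{-\frac{2b}{1+b}}+T^{-\frac{b(1-b)}{1+b}}\sigma_B^{1+b}$\\[5pt]
$\lambda t^{-q}$, $q\in[0,1)$ & $\lambda^{-1}T^{-\min(1-q,\frac{2qb}{1-b})}(1+\log T)+T^{-qb}\sigma_B^{1+b}$\\
\bottomrule
\end{tabular}
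\end{table}

The choice $b=\min(\beta_1/4,\beta)$ gives the rates derived in \cite[Appendix B]{ZEG22}. That value is at most $1/2$, while here $b$ is limited only by the regularity of the score.

For optimality, let $K(\theta)=\E_{d_\theta}[\psi_\theta\psi_\theta^\top]$, with pseudo-inverse $K(\theta)^\dagger$. Let $\zeta$ be the infimum of the nonzero eigenvalues of these matrices over $\theta\in\Theta$, and let
\[
 E_\Pi=\sup_{\theta\in\Theta}\E_{d_\theta}\bigl[(\psi_\theta^\top K(\theta)^\dagger g(\theta)-A_\theta)^2\bigr].
\]
The guarantee for PG in \cite{ZEG22} rests on a further condition.

\begin{assumption}\label{as:dom}
(Domination) The set $\Theta$ is bounded, $J$ has a maximizer $\theta_*\in\Theta$, and there is $m>0$ such that $J_*-J(\theta)\le\frac m{1-\gamma}\inner{\theta_*-\theta}{g(\theta)}$ for all $\theta\in\Theta$.
\end{assumption}

\begin{theorem}\label{th:opt}
Let Assumption \ref{as:moment} hold. If $D_\infty<\infty$ and $\zeta>0$, then both algorithms satisfy, for every $t\ge1$,
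\begin{equation}\label{eq:opt}
 J_*-\E J(\theta_{t-1})\le\frac{\sqrt{D_\infty}}{1-\gamma}\Bigl(\sqrt{E_\Pi}+\zeta^{-1/2}\,\E\norm{g_t}\Bigr).
\end{equation}
If Assumption \ref{as:dom} holds in place of these two conditions, then
\begin{equation}\label{eq:dom}
 J_*-\E J(\theta_{t-1})\le\frac{m\operatorname{Diam}(\Theta)}{1-\gamma}\,\E\norm{g_t}.
\end{equation}
\end{theorem}

\textbf{Remarks:} Inequality \eqref{eq:dom} is the PG part of \cite[Theorem 2]{ZEG22}. Their NPG bound is a sum of nonnegative terms that includes
\[
 \frac{C}{1-\gamma}\Bigl(\sqrt{E_\Pi/\psi_\infty}+\E\norm{g_t}\Bigr),\qquad
 C=\bigl(\max(\zeta^{-1},\xi^{-1})+2\xi^{-1}\bigr)\sqrt{D_\infty\psi_\infty}.
\]
It too requires $D_\infty<\infty$ and $\zeta>0$. This term alone is at least the right side of \eqref{eq:opt}, since $\xi\le1$ and every eigenvalue of $K(\theta)$ is at most $\psi_\infty$.

\begin{corollary}\label{cor:opt}
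Let Assumptions \ref{as:smooth} and \ref{as:moment} hold, and let $\epsilon>0$. Take $h_t=\lambda$ with $\Lambda\lambda^\beta=((1-\gamma)\epsilon)^{1-\beta}$, and
\[
 T\ge4\alpha C_1(2C_2)^{\frac1\beta}\,\epsilon^{-\frac{1+\beta}\beta}(1-\gamma)^{-\frac{2+\beta}\beta},\qquad
 B\ge4\alpha^2\psi_\infty\,\epsilon^{-2}(1-\gamma)^{-4}.
\]
In the two cases of Theorem \ref{th:opt}, the gap $\min_{0\le t<T}\,(J_*-\E J(\theta_t))$ is at most, respectively,
\[
 \sqrt{3D_\infty/\zeta}\;\epsilon+\frac{\sqrt{D_\infty E_\Pi}}{1-\gamma}
 \qquad\text{and}\qquad
 \sqrt3\,m\operatorname{Diam}(\Theta)\,\epsilon .
\]
\end{corollary}

\section{Related Work}

\subsection{Optimization and Stochastic Approximation}

First-order methods for objectives with H\"older gradients are studied in \cite{DGN14,Nes15,Yas16}. The passage from a Taylor bound to a bound on stochastic gradient iterates is standard, as in \cite{GL13}. Our version of this step, including the use of Jensen's inequality for the random preconditioner, follows \cite{ZEG22}. The simplification lies in obtaining the Taylor bound. The identity $\E|W|=2\,\E\max(-W,0)$ for centered $W$ is familiar from the proof of Scheff\'e's lemma \cite{Sch47}.

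\subsection{Reinforcement Learning}

The likelihood ratio gradient and the policy gradient theorem appear in \cite{Wil92,SMSM00}, and the natural policy gradient in \cite{Kak01}. The estimator \eqref{eq:Y} comes from \cite{ZKZB20}.

For twice differentiable policies, Papini, Pirotta and Restelli \cite{PPR22} and Yuan, Gower and Lazaric \cite{YGL22} prove smoothness without ergodicity by estimating a Hessian. The latter obtain a constant of order $(1-\gamma)^{-2}$ for $J$, as we do, and recent work on Lipschitz scores uses a Hessian bound of the same order \cite{CPR26}. These results do not cover $\beta<1$. Bedi et al.\ \cite{BPZWK21} treat H\"older scores without ergodicity by splitting the action space according to the size of the score. Their Taylor bound has an additional first-order term, proportional to an exploration tolerance, which persists in the convergence rate. Proposition \ref{prop:smooth} needs no splitting and has no such term.

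Our method is closest to expectation-maximization for policy search. Bounding the return from below by an expected log-likelihood ratio goes back to Dayan and Hinton \cite{DH97}. Toussaint and Storkey \cite{TS06} treat the discounted return as a mixture of finite-horizon problems with a terminal reward. Le Roux \cite{LR16} applies $z\ge1+\log z$ to trajectory likelihood ratios and discusses shifting negative rewards. Ghosh, Machado and Le Roux \cite{GML20} give a state-action form of the lower bound for finite MDPs. The lower half of Proposition \ref{prop:smooth} amounts to a bound of this kind followed by a Taylor expansion of the log-policy. Our contribution is to observe that this idea replaces the whole smoothness analysis of \cite{ZEG22} and strengthens its conclusion. We know of no earlier use of it for this purpose.

The argument for \eqref{eq:opt} is not new. It combines the performance difference identity \cite{KL02} with compatible function approximation \cite{SMSM00,AKLM21}, as Ding, Zhang and Lavaei \cite{DZL22} do for nondegenerate Fisher matrices; see also \cite{YGL22}.

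\section{Discussion}

The convergence theorem for weakly smooth policies needs only two properties of the score, and they have separate roles. H\"older continuity determines the Taylor remainder of the objective. The second moment controls the sampling noise and the preconditioner. Of the dynamics, the smoothness proof uses only that they do not depend on $\theta$.

Some limitations remain. The $L_1$ estimate is useful because rewards are bounded, and unbounded rewards would require more. The analysis of NPG relies on the independence of its two batches. The optimality guarantees keep the restrictive conditions of \cite{ZEG22}. In particular, \eqref{eq:opt} says nothing when $D_\infty=\infty$, and Assumption \ref{as:dom} requires unprojected iterates to remain in a bounded set.

\clearpage
\appendix

\noindent Appendix A proves the Taylor bound. Appendices B and C prove the two theorems, each followed by its corollary. Appendix D concerns the normalization of the gradient and is not used in the proofs.

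\section{Weak Smoothness of Objective}\label{app:smooth}

Expanding $d_\theta$ and $Q_\theta$ in \eqref{eq:g} and using the Markov property gives
\begin{equation}\label{eq:double}
 g(\theta)=(1-\gamma)\sum_{0\le k\le n}\gamma^n\,\E_\theta\bigl[r_n\psi_\theta(s_k,a_k)\bigr].
\end{equation}
With norms inside the expectations, the right side is at most $\alpha\,\E_{d_\theta}\norm{\psi_\theta}/(1-\gamma)\le\alpha\sqrt{\psi_\infty}/(1-\gamma)$. So the double sum may be taken in either order, and $g$ is bounded.

\begin{prop}\label{prop:smooth}
Under Assumptions \ref{as:smooth} and \ref{as:moment}, whenever $\theta,\theta+\eta\in\Theta$,
\[
 \Bigl|(1-\gamma)\bigl(J(\theta+\eta)-J(\theta)\bigr)-\inner{g(\theta)}{\eta}\Bigr|\le\frac L{1-\gamma}\norm{\eta}^{1+\beta}.
\]
\end{prop}

\begin{proof}
Fix $n\ge0$. For $u\in[0,1]$, define
\[
 Z_u=\prod_{k=0}^n\frac{\pi_{\theta+u\eta}(a_k|s_k)}{\pi_\theta(a_k|s_k)},\qquad
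 X=\sum_{k=0}^n\inner{\psi_\theta(s_k,a_k)}{\eta},\qquad
 c=\frac{(n+1)C_\nu\norm{\eta}^{1+\beta}}{1+\beta}.
\]
Since $\rho$, $P$ and $R$ do not depend on the parameter, $Z_u$ is the density of the law of $(s_k,a_k,r_k)_{k\le n}$ under $\theta+u\eta$ with respect to its law under $\theta$. In particular, $\E_\theta Z_u=1$. Assumption \ref{as:smooth} gives $|\frac{d}{du}\log Z_u-X|\le(1+\beta)cu^\beta$, and so
\begin{equation}\label{eq:log}
 |\log Z_u-uX|\le cu^{1+\beta}.
\end{equation}

We first check the usual fact that the score is centered. By \eqref{eq:log}, $\E_\theta e^{uX}$ lies between $e^{-cu^{1+\beta}}$ and $e^{cu^{1+\beta}}$. As $u\downarrow0$, the integrable variables $(e^{uX}-1)/u$ decrease to $X$ and their means tend to zero. By monotone convergence, $\E_\theta X=0$.

Thus $W=Z_1-1-X$ has mean zero. Also $W\ge\log Z_1-X\ge-c$, by $z-1\ge\log z$ and \eqref{eq:log}. It follows that $\E_\theta|W|=2\,\E_\theta\max(-W,0)\le2c$, and therefore
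\[
 \bigl|\E_{\theta+\eta}r_n-\E_\theta r_n-\E_\theta[r_nX]\bigr|=\bigl|\E_\theta[r_nW]\bigr|\le2\alpha c=(n+1)L\norm{\eta}^{1+\beta}.
\]
Multiply by $(1-\gamma)\gamma^n$ and sum over $n$, using \eqref{eq:double} and $\sum_{n\ge0}(n+1)\gamma^n=(1-\gamma)^{-2}$.
\end{proof}

\section{Theorem \ref{th:con}}

\subsection{Policy Gradient and Natural Policy Gradient}\label{app:ascent}

\begin{proof}[Proof of Theorem \ref{th:con}]
Let $\E_t$ denote expectation given everything before step $t$.

\emph{The estimator.} For $k\le n$, the term $r_n\psi_\theta(s_k,a_k)$ appears in \eqref{eq:Y} with coefficient $\gamma^{(n-k)/2}$ on the event $\{j=k,\ \ell\ge n-k\}$. This event is independent of the trajectory and has probability $(1-\gamma)\gamma^k\gamma^{(n-k)/2}$. Hence $\E Y=g(\theta)$ by \eqref{eq:double}. The reward sum in \eqref{eq:Y} has absolute value at most $\alpha/(1-\sqrt\gamma)\le2\alpha/(1-\gamma)$, so $\E\norm{Y}^2\le B\sigma_B^2$ by Assumption \ref{as:moment}. Averaging $B$ independent copies gives $\E_t\hat g_t=g_t$ and $\E_t\norm{\hat g_t}^2\le\norm{g_t}^2+\sigma_B^2$. Since $x\mapsto x^{(1+\beta)/2}$ is concave and subadditive,
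\begin{equation}\label{eq:noise}
 \E_t\norm{\hat g_t}^{1+\beta}\le\norm{g_t}^{1+\beta}+\sigma_B^{1+\beta}.
\end{equation}

\emph{The preconditioner.} For both algorithms,
\begin{equation}\label{eq:M}
 C_1\,\E_tM_t\succeq I,\qquad C_1L\norm{M_t}^{1+\beta}\le C_2 .
\end{equation}
For PG this is immediate. For NPG it follows from $(\operatorname{tr}K_t+\xi)^{-1}I\preceq M_t\preceq\xi^{-1}I$, the bound $\E_t\operatorname{tr}K_t\le\psi_\infty$, and Jensen's inequality.

\emph{The ascent step.} Given the past, $M_t$ and $\hat g_t$ are independent, so $C_1\E_t\inner{g_t}{M_t\hat g_t}\ge\norm{g_t}^2$. Apply Proposition \ref{prop:smooth} with $\theta=\theta_{t-1}$ and $\eta=h_tM_t\hat g_t$. By \eqref{eq:noise} and \eqref{eq:M},
\[
 C_1(1-\gamma)\,\E_t\bigl[J(\theta_t)-J(\theta_{t-1})\bigr]\ge h_t\norm{g_t}^2-\frac{C_2}{1-\gamma}h_t^{1+\beta}\Bigl(\norm{g_t}^{1+\beta}+\sigma_B^{1+\beta}\Bigr).
\]
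Take expectations, sum over $t\le T$, and use $J(\theta_T)\le J_*$.
\end{proof}

\subsection{Learning Rates}

Suppose that the numbers $y_t>0$ satisfy $\Lambda h_t^\beta\le y_t^{1-\beta}$. Then $\Lambda h_t^\beta\norm{g_t}^{1+\beta}\le\max(y_t,\norm{g_t})^2\le y_t^2+\norm{g_t}^2$. Insert this in \eqref{eq:main}, where $C_2/(1-\gamma)=\Lambda/2$ and $(1-\gamma)(J_*-J(\theta_0))\le2\alpha$. Moving the gradient terms to the left gives
\begin{equation}\label{eq:absorb}
 \sum_{t=1}^Th_t\,\E\norm{g_t}^2\le4\alpha C_1+\sum_{t=1}^Th_t\bigl(y_t^2+\Lambda h_t^\beta\sigma_B^{1+\beta}\bigr).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Each schedule is nonincreasing in $t$ and has $h_t\le\lambda\le1$. Take $y_t=(\Lambda h_t^b)^{1/(1-b)}\le1$, so that $\Lambda h_t^\beta\le\Lambda h_t^b=y_t^{1-b}\le y_t^{1-\beta}$. Since $\sigma_B\le1$, inequality \eqref{eq:absorb} yields
\[
 \frac1T\sum_{t=1}^T\E\norm{g_t}^2\le\frac1{Th_T}\Bigl[4\alpha C_1+\sum_{t=1}^Th_t\Bigl((\Lambda h_t^b)^{\frac2{1-b}}+\Lambda h_t^b\sigma_B^{1+b}\Bigr)\Bigr].
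\]
The first two rows follow by substitution, using $\Lambda h_t^b\le(h_t/\lambda)^b$. For the third row, the same inequality bounds the right side by
\[
 T^{q-1}\Bigl[\frac{4\alpha C_1}{\lambda}+\sum_{t=1}^Tt^{-q-\frac{2qb}{1-b}}+\sigma_B^{1+b}\sum_{t=1}^Tt^{-q(1+b)}\Bigr].
\]
Now $\sum_{t\le T}t^{-p}$ is at most $T^{1-p}/(1-p)$ for $0\le p<1$, and at most $1+\log T$ for $p\ge1$. Any logarithmic contribution is covered by the first term of that row.
\end{proof}

\section{Theorem \ref{th:opt}}

\begin{proof}[Proof of Theorem \ref{th:opt}]
Inequality \eqref{eq:dom} follows from Assumption \ref{as:dom} by Cauchy--Schwarz.

For \eqref{eq:opt}, fix $\theta,\theta'\in\Theta$. Along a trajectory following $\pi_{\theta'}$, the conditional mean of $r_n+\gamma V_\theta(s_{n+1})-V_\theta(s_n)$ given $(s_n,a_n)$ is $A_\theta(s_n,a_n)$. When we sum with weights $\gamma^n$, the value terms telescope, and so
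\[
 (1-\gamma)\bigl(J(\theta')-J(\theta)\bigr)=\E_{d_{\theta'}}A_\theta\le\norm{A_\theta}_{L_2(d_{\theta'})}\le\sqrt{D_\infty}\,\norm{A_\theta}_{L_2(d_\theta)}.
\]
With $w=K(\theta)^\dagger g(\theta)$ we have
\[
 \norm{\psi_\theta^\top w}_{L_2(d_\theta)}^2=w^\top K(\theta)w=g(\theta)^\top K(\theta)^\dagger g(\theta)\le\zeta^{-1}\norm{g(\theta)}^2 .
\]
The triangle inequality gives $\norm{A_\theta}_{L_2(d_\theta)}\le\sqrt{E_\Pi}+\zeta^{-1/2}\norm{g(\theta)}$. Take the supremum over $\theta'$, set $\theta=\theta_{t-1}$, and take expectations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Put $y=(1-\gamma)\epsilon$. The hypotheses say that $\Lambda\lambda^\beta=y^{1-\beta}$, $4\alpha C_1\le\lambda Ty^2$ and $\sigma_B\le y$. By \eqref{eq:absorb} with $y_t=y$, we get $\frac1T\sum_{t\le T}\E\norm{g_t}^2\le3y^2$. Hence $\E\norm{g_t}\le\sqrt3\,y$ for some $t\le T$. Apply Theorem \ref{th:opt} at this $t$.
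\end{proof}

\section{Normalization of the Gradient}\label{app:norm}

We show that the bound \eqref{eq:old}, with constants independent of $\gamma$, becomes false if $g$ is replaced throughout by the gradient $g/(1-\gamma)$ of the unnormalized return.

Take one state, actions $\{0,1\}$, reward equal to the action, and $\pi_\theta(1)=(2+\sin\theta)/4$ for $\theta\in\R$. The probabilities lie in $[1/4,3/4]$ and have bounded derivatives of all orders. So the hypotheses of \cite[Theorem 1]{ZEG22} hold with $\beta_1=2$, $\beta=1$, $D_\infty\le4$ and constants independent of $\gamma$. Here
\[
 J(\theta)=\frac{2+\sin\theta}{4(1-\gamma)},\qquad g(\theta)=\frac{\cos\theta}4 .
\]
Fix $\gamma$ and $B$, and run PG from $\theta_0=0$ with $h_t=1/T$. The errors $\hat g_t-g_t$ are martingale differences with variance at most $\sigma_B^2$. For large $T$ and all $t\le T$, it follows that $(\E\theta_t^2)^{1/2}\le\frac14+\sigma_B/\sqrt T\le\frac12$, and so $\E\cos^2\theta_t\ge1-\E\theta_t^2\ge\frac34$. Consequently
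\[
 \sum_{t=1}^Th_t\,\E|J'(\theta_{t-1})|^2\ge\frac3{64(1-\gamma)^2},
\]
and the same holds with $\theta_t$ in place of $\theta_{t-1}$. As $T\to\infty$, both error sums in \eqref{eq:old} vanish, and the bound tends to $C_1/(4(1-\gamma))$. Under this reading, any valid leading constant would have to be at least $3/(16(1-\gamma))$.

\end{document}
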